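# Minimax Nash Regret and α-Fairness Across Episodes in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When each episode of reinforcement learning (RL) serves a different person, average regret hides who pays for exploration. Nash regret accounts for this by replacing the arithmetic mean of the episodes' values with their geometric mean. It has been studied for bandits. We determine it for episodic Markov decision processes (MDPs). With $S$ states, $A$ actions and horizon $H$, the minimax Nash regret over $K$ episodes is

$$\tilde\Theta\Big(\min\Big\{H,\ \sqrt{H^3SA/K}+H^3SA/K\Big\}\Big)$$

for every $K$. The last term is absent from ordinary regret. We also treat the whole $\alpha$-fair family, in which Nash welfare is the case $\alpha=1$, and show that this case is the threshold for polynomial sample complexity. Any fixed $\alpha<1$ has the sample complexity of ordinary RL. Any fixed $\alpha>1$ adds about $SA^{1+(\alpha-1)H}/\varepsilon$ episodes for accuracy $\varepsilon$. This last bound is tight when $S$ is a power of $A$ below $A^H$, and is within a factor $A$ otherwise. One polynomial-time algorithm attains all these bounds without knowing $\alpha$.

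## 1 Introduction

An RL algorithm is usually judged by the sum of its returns over many episodes. In many applications, however, these returns go to different people. Consider a clinic that learns a multi-stage treatment, with one patient per episode. One algorithm gives useless treatment to the first 1% of patients and optimal treatment to the rest. Another gives every patient 99% of the optimal benefit. The two have the same regret, although the first places the entire cost of learning on a few patients.

Barman et al. [1] introduced *Nash regret* to distinguish such algorithms. It compares the optimal value with the geometric mean of the values delivered, so one episode of value zero is enough to make it maximal. The geometric mean belongs to the family of $\alpha$-fair welfare functions. This family runs from the average ($\alpha=0$), through proportional fairness ($\alpha=1$), to max-min fairness ($\alpha\to\infty$).

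In bandits, Nash regret has the same minimax rate as average regret, up to logarithms. One reason is that a uniformly random arm earns at least a $1/A$ fraction of the optimum. In an MDP, uniformly random actions may earn only an $A^{-H}$ fraction. A learner can therefore stay exponentially far from optimal for many episodes. Ordinary regret does not distinguish this from being a factor of two away, whereas fair objectives do. This leads to the following questions.

> *What is the minimax Nash regret of RL? How much fairness across episodes can be achieved with polynomially many episodes?*

**Our Contributions:**

- We determine the minimax Nash regret of tabular RL for every $K$, up to logarithmic factors. To our knowledge, no such bound was known for MDPs. Reaching Nash regret equal to a small constant fraction of $H$ takes $\tilde\Theta(H^2SA)$ episodes, compared with $\tilde\Theta(HSA)$ for average regret.
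- We prove matching bounds uniformly over $\alpha\in[0,1]$. The cost of fairness is governed by $\min\{H,1/(1-\alpha)\}$.
- For every fixed $\alpha>1$, we show that exponentially many episodes are necessary, and we identify the exponent. The upper bound has no polynomial factor of $H$ in front of the exponential. It uses a reward-free procedure that explores only a polylogarithmic number of initial steps.
- Our lower bounds rest on a bound for the *expected fraction* of the optimum that any learner can obtain in a given episode. This bound remains accurate when the fraction is exponentially small.

## 2 Related Work

**Fairness across rounds:** Nash regret was studied for multi-armed bandits in [1] and for linear bandits in [2, 3]. Generalized means were studied in [4, 5], and a sample-path version in [6]. These works have no state transitions. We borrow from [1] the idea of ending an initial phase once the accumulated reward crosses a threshold.

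**Fairness across agents:** A different line of work considers several agents who all receive a reward in each round, in bandits [7, 8] and in MDPs [9, 10]. Ju et al. [10] assume a positive lower bound on all rewards and control $\alpha$-fair regret through the resulting Lipschitz constant. We use this step in the late episodes. Since we assume no such lower bound, most of our analysis concerns the early episodes.

**Minimax RL:** The minimax average regret is $\tilde\Theta(\min\{H,\sqrt{H^3SA/K}\})$ [11, 12]. We use the value-dependent bound of Zhang et al. [11] as a black box. Our hard instances adapt the waiting states and trees of Domingues et al. [12] and the classical combination lock (see, e.g., [13]).

**Reward-free exploration and multiplicative updates:** Exploration without rewards was formalized in [14]. Our exploration routine uses the update of reward-weighted regression [15], whose convergence with exact values is studied in [16, 17]. As in optimistic natural policy gradient [18], it evaluates each policy optimistically, with separate on-policy data for each step.

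## 3 Background: α-Fair Welfare

For nonnegative values $v_1,\dots,v_K$ and $\alpha\ge0$, the $\alpha$-fair welfare [19, 20] is

$$W_\alpha(v_1,\dots,v_K)=\Big(\frac1K\sum_{k=1}^K v_k^{1-\alpha}\Big)^{1/(1-\alpha)}\quad(\alpha\ne1),\qquad W_1(v_1,\dots,v_K)=\Big(\prod_{k=1}^Kv_k\Big)^{1/K}.$$

For $\alpha\ge1$, it is zero if some $v_k$ is zero. The function $W_\alpha$ is concave in $(v_1,\dots,v_K)$ and nonincreasing in $\alpha$. The bandit literature calls it the $p$-mean, with $p=1-\alpha$.

An episode that receives a fraction $y\in[0,1]$ of the optimum will be charged the loss

$$\ell_\alpha(y)=\int_y^1t^{-\alpha}\,dt .$$

As $y\to0$, this loss stays bounded for $\alpha<1$, grows logarithmically for $\alpha=1$, and grows polynomially for $\alpha>1$.

## 4 System Model

**Finite-horizon MDPs.** There are $S$ states, $A\ge2$ actions and $H$ steps per episode. Each initial state is drawn independently from a distribution $\rho$. Taking action $a$ in state $s$ at step $h$ yields a random reward in $[0,1]$ and a next state drawn from $P_h(\cdot\mid s,a)$. The learner knows only $S$, $A$ and $H$.

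### 4.1 Policies and values

A policy may be randomized and may depend on the past of the current episode. In particular, a mixture of policies, sampled at the start of the episode, is a policy.

We write $V^\pi$ for the expected return of $\pi$, and $q_h^\pi(s,a)$ for the probability that $\pi$ visits $(s,a)$ at step $h$. Fix a deterministic Markov optimal policy $\pi^*$. Let $V^*$ be its value and $r_h^*$ its expected reward at step $h$.

Before episode $k$, the learner chooses a policy $\pi_k$ based on its history. It then executes $\pi_k$ with fresh randomness. We write $v_k=V^{\pi_k}$ and, when $V^*>0$, $y_k=v_k/V^*$.

### 4.2 Performance evaluation

We consider two forms of regret:

$$\mathsf{Reg}_\alpha(K)=V^*-\mathbb E\,W_\alpha(v_1,\dots,v_K),\qquad \overline{\mathsf{Reg}}_\alpha(K)=V^*-W_\alpha(\mathbb Ev_1,\dots,\mathbb Ev_K).$$

The second is the *ex ante* regret of [1, 4]. We call the first *ex post* regret, since it evaluates the policies that were actually deployed. Concavity gives $\overline{\mathsf{Reg}}_\alpha\le\mathsf{Reg}_\alpha$. At $\alpha=0$, both equal the usual expected regret divided by $K$.

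The sample complexity $K_\alpha(\varepsilon)$ is the least $K$ for which some learner has regret at most $\varepsilon$ on every MDP. For $\varepsilon\in(0,H]$, define

$$\iota=\ln\frac{4SAH^2}{\varepsilon},\qquad B_\alpha=\begin{cases}H^2SA\,\min\{H,\frac1{1-\alpha}\},&0\le\alpha\le1,\\[2pt] SA^{1+(\alpha-1)H},&\alpha>1,\end{cases}$$

where $1/0=\infty$. The letters $c,C$ denote positive absolute constants, and $c_\alpha,C_\alpha$ denote positive constants that depend only on $\alpha$.

In statements involving $\varepsilon$, a tilde hides powers of $\iota$ and, for $\alpha>1$, a factor $C_\alpha$. It does not hide $\ln K$. This matters because $\ln K$ is at least of order $H$ in the exponential regime.

## 5 Algorithm

### 5.1 Fair exploration when the optimal value is known

Suppose first that $V^*$ is known. Suppose also that a base learner produces policies $\sigma_1,\sigma_2,\dots$ satisfying

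$$R(n):=\sum_{i=1}^n(V^*-V^{\sigma_i})\le\sqrt{DV^*n}.\tag{1}$$

By [11], one can take $D=\tilde O(H^2SA)$.

An individual $\sigma_i$ may have value zero. However, the uniform mixture $\bar\sigma_n$ of $\sigma_1,\dots,\sigma_n$ has value at least $V^*/2$ once $n\ge4D/V^*$. From then on, we can protect every episode by mixing in $\bar\sigma_n$. Before then, we can mix in the uniform policy $\pi^{\rm unif}$, which guarantees a fraction $A^{-H}$ of the optimum.

The early episodes then contribute about $D\,\ell_\alpha(A^{-H})/K$ to the regret. We will see that this is optimal for $\alpha\le1$. For $\alpha>1$ it is too large by a factor $H^2$. In that case the learner must improve on $A^{-H}$ long before it has found a good policy.

### 5.2 Online algorithm with unknown optimal value

We obtain this early improvement from a *scout*, which ignores rewards and explores only the first $j$ steps. Set

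$$j=\min\{H,\lceil\iota^2\rceil\},\qquad J=\lceil j\ln(16jSA^2)\rceil .$$

The scout runs Algorithm 1 afresh for $t=1,2,4,\dots$. We call each run a *trial*.

> **Algorithm 1: Scout trial with block length $t$**
>
> Let $\mu_1=\pi^{\rm unif}$. Every $\mu_i$ is Markov and acts uniformly after step $j$. For $i=1,\dots,J$:
>
> 1. Set $U_{i,j+1}\equiv0$.
> 2. For $h=j,j-1,\dots,1$, play $\mu_i$ in a new block of $t$ episodes. For each $(s,a)$, let $s'_1,\dots,s'_n$ be the next states observed from $(s,a)$ at step $h$ in this block. Set
> $$Q_{i,h}(s,a)=\frac{1+\sum_{l=1}^nU_{i,h+1}(s'_l)}{1+n},\qquad U_{i,h}(s)=\sum_a\mu_{i,h}(a\mid s)\,Q_{i,h}(s,a).$$
> 3. For $h\le j$, set $\mu_{i+1,h}(a\mid s)=\mu_{i,h}(a\mid s)\,Q_{i,h}(s,a)/U_{i,h}(s)$.

A *call* to the base learner or the scout plays its next policy for one episode and gives it the resulting trajectory. Neither routine sees any other data.

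The base learner is the MVP algorithm of [11], restarted on epochs of doubling length. We set

$$D=C_0H^2SA\,\iota^{2c_2},\qquad N=\lceil45DH/\varepsilon^2\rceil,$$

where the absolute constants $C_0$ and $c_2$ are fixed in Appendix A. Let $Y_n$ be the total reward observed in the first $n$ base calls. A threshold on $Y_n$ replaces knowledge of $V^*$.

> **Algorithm 2: Fair exploration with accuracy $\varepsilon$**
>
> In each episode, let $n$ be the number of completed base calls. Draw a label uniformly from $\{1,2,3,4\}$.
>
> - **Phase I** ($n<N$ and $Y_n<9D$). On label 1, call the base learner. On label 2, play $\pi^{\rm unif}$. On label 3, call the scout. On label 4, replay the policy of a uniformly random earlier scout call, or play $\pi^{\rm unif}$ if there is none.
> - **Phase II** ($n<N$ and $Y_n\ge9D$). On label 1, call the base learner. Otherwise play $\bar\sigma_n$.
> - **Phase III** ($n=N$). Play $\bar\sigma_N$.

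The policy $\pi_k$ is the mixture over the label of episode $k$. The algorithm uses neither $\alpha$ nor $K$, and it runs in polynomial time.

**Theorem 1.** *Let $\varepsilon\in(0,H]$. For every MDP, every $\alpha\ge0$ and every $K\ge N=\tilde O(H^3SA/\varepsilon^2)$, Algorithm 2 satisfies*

$$\mathsf{Reg}_\alpha(K)\le3^{\alpha+1}\varepsilon+\frac{\tilde O(B_\alpha)}{K}.$$

The proof is in Appendix B.

**Remark 1.** For bandits with rewards in $[0,1]$, Theorem 1 gives regret $\sqrt{A/K}+A^{\max\{1,\alpha\}}/K$, up to logarithms and a factor $C_\alpha$. The power of $A$ that depends on $\alpha$ multiplies only $1/K$.

**Remark 2.** For $\alpha\le1$, the proof uses only (1) and the bound $V^{\pi^{\rm unif}}\ge A^{-H}V^*$. It therefore applies beyond tabular MDPs. For linear MDPs of dimension $d_{\rm lin}$, the algorithm of [21] has $R(n)=\tilde O\big((d_{\rm lin}^3H^3V^*n)^{1/2}+d_{\rm lin}^{3.5}H^3\big)$. Since also $R(n)\le nV^*$, (1) holds with $D=\tilde O(d_{\rm lin}^{3.5}H^3)$. The resulting Nash regret is $\sqrt{DH/K}+DH\ln A/K$, up to logarithms.

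### 5.3 Proof outline of Theorem 1

First, the regret is at most $(V^*/K)\sum_k\ell_\alpha(y_k)$. After Phase I we have $y_k\ge1/3$, so the loss is comparable to ordinary regret and (1) applies.

Second, Phase I lasts $O(D/V^*)$ episodes in expectation. The factor $1/V^*$ cancels the leading $V^*$, which proves the theorem for $\alpha\le1$.

Third, the scout's update telescopes when we take geometric means over its rounds. This shows that, within about $SA/V^*$ episodes, the scout visits nearly everything that $\pi^*$ visits in the first $j$ steps. Replaying the scout then improves the guaranteed fraction by $A^j$, at a cost of $e^{O(\iota)}$. Since $j\approx\iota^2$, the rest of Phase I is negligible for $\alpha>1$.

## 6 Lower Bounds

**Theorem 2.** *Let $S\ge10$, $A\ge2$ and $H\ge2$. For every learner and every $K$, each of the following holds on some MDP.*

*(a) For $\alpha\ge0$: $\ \overline{\mathsf{Reg}}_\alpha(K)\ge c\min\{H,\sqrt{H^3SA/K}\}$.*

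*(b) For $0\le\alpha\le1$: $\ \overline{\mathsf{Reg}}_\alpha(K)\ge c\min\{H,B_\alpha/K\}$.*

*(c) For $\alpha>1$ and any integer $2\le d\le H$: $\ \overline{\mathsf{Reg}}_\alpha(K)\ge c_\alpha(H-d+1)\min\{1,SA^{(\alpha-1)d}/K\}$.*

*(d) For $\alpha>1$ and $g=\min\{\lfloor\log_AS\rfloor,H-1\}$: $\ \mathsf{Reg}_\alpha(K)\ge c_\alpha\min\{1,A^{g+1+(\alpha-1)H}/K\}$.*

The proof is in Appendix C. Part (a) is the known bound for average regret, which we include for completeness. Part (c) with $d\approx H/2$ shows that, for $\alpha>1$, the regret stays of order $H$ for exponentially many episodes.

### 6.1 Minimax rates

**Theorem 3.** *Let $S\ge10$, $A\ge2$ and $H\ge2$. The formula*

$$K_\alpha(\varepsilon)=\tilde\Theta\Big(\frac{H^3SA}{\varepsilon^2}+\frac{B_\alpha}{\varepsilon}\Big)\tag{2}$$

*holds in each of the following cases:*

1. *$\alpha\in[0,1]$ and $\varepsilon\le cH$, for both forms of regret.*
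2. *$\alpha>1$, $\varepsilon\le c_\alpha$ and $S=A^g$ for an integer $g<H$, for ex post regret.*

*For $\alpha>1$ and $\varepsilon\le c_\alpha$, it holds for all $S$ and both forms of regret, up to a factor $A$ in the second term.*

*Moreover, for $\alpha\in[0,1]$ and every $K$, both minimax regrets equal $\min\{H,\sqrt{H^3SA/K}+B_\alpha/K\}$, up to factors polylogarithmic in $SAHK$.*

The proof is in Appendix D. Since $B_1=H^3SA$, the last statement gives the Nash regret stated in the abstract.

### 6.2 Proof sketch of Theorem 2

Parts (b) and (c) use a combination lock in which the state is redrawn at every step and every state has its own correct action. A wrong action ends the attempt, so each episode rules out at most one action.

For ex ante regret, it is not enough to show that the learner usually fails. A run of lucky guesses with small probability could still dominate $\mathbb Ev_k$. We therefore bound the success probability by an exponential function of the number of lucky guesses, and then control the generating function of that number.

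Part (d) hides the entrance of a deterministic lock among the leaves of a tree.

## 7 Conclusion and Future Work

Proportional fairness is the strongest $\alpha$-fair guarantee across episodes that tabular RL can achieve with polynomially many episodes. Its price is an additive $H^3SA/K$ in the regret. For $\alpha>1$, our bounds leave a gap of at most a factor $A$ for ex ante regret, and for ex post regret at general $S$. Other open directions are sharp rates for stationary transitions and guarantees conditional on each user's initial state.

---

# Supplemental Material

We write $\ell=\ell_\alpha$. When $\alpha>1$, we write $\gamma=\alpha-1$.

## A Useful Lemmas

**Lemma 4.** *The function $\ell$ is convex and decreasing, and it has the following properties.*

*(i) $1-y\le\ell(y)\le y^{-\alpha}(1-y)$.*

*(ii) If $\alpha\le1$ and $u\ge0$, then $e^{-1}\min\{u,\frac1{1-\alpha}\}\le\ell(e^{-u})\le\min\{u,\frac1{1-\alpha}\}$.*

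*(iii) If $\alpha>1$, then $\ell(y)\le y^{-\gamma}/\gamma$. If also $y\le1/2$, then $\ell(y)\ge(1-2^{-\gamma})y^{-\gamma}/\gamma$.*

*(iv) Let $x_1,\dots,x_K\in[0,V^*]$ and $L=\frac1K\sum_k\ell(x_k/V^*)$. Then*

$$V^*\min\{\tfrac12,\,2^{-\alpha}L\}\le V^*-W_\alpha(x_1,\dots,x_K)\le V^*L .$$

*Proof.* The derivative $-y^{-\alpha}$ is negative and nondecreasing, which gives the first claim. Bounding the integrand gives (i). Part (ii) follows from $\ell(e^{-u})=\int_0^ue^{-(1-\alpha)x}dx$, and (iii) from $\ell(y)=(y^{-\gamma}-1)/\gamma$.

For (iv), let $w=W_\alpha(x_1,\dots,x_K)/V^*$. The definition of $W_\alpha$ gives $\ell(w)=L$. By (i), $1-w\le L$. If $w\ge1/2$, then (i) also gives $L\le2^\alpha(1-w)$. ∎

**Lemma 5.** *$V^{\pi^{\rm unif}}\ge\sum_{h}A^{-h}r_h^*\ge A^{-H}V^*$.*

*Proof.* Every trajectory of $\pi^*$ up to and including its $h$-th action has exactly $A^{-h}$ times its probability under $\pi^{\rm unif}$. Rewards are nonnegative. ∎

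The next result is the value-dependent regret bound of Zhang, Chen, Lee and Du.

**Lemma 6 (Theorem 2 of [11]).** *There are absolute constants $c_1,c_2\ge1$ such that the following holds in the model of Section 4. For every $n\ge1$ and $\delta\in(0,1)$, the MVP algorithm run for $n$ episodes has cumulative regret at most*

$$c_1\sqrt{H^2SA\,V^*n}\ \ln^{c_2}(2SAHn/\delta)$$

*with probability at least $1-\delta$.*

Set $\delta=e^{-\iota}\le\varepsilon/(4H)$. For $i=0,1,\dots$, the base learner runs a fresh copy of MVP on calls $2^i,\dots,2^{i+1}-1$, with confidence parameter $\delta/N$. Let $\bar Y_n=\sum_{i\le n}V^{\sigma_i}$.

**Lemma 7.** *If $C_0$ is a sufficiently large absolute constant, then with probability at least $1-3\delta$, for all $n\le N$,*

$$R(n)\le\sqrt{DV^*n},\qquad Y_n\le2\bar Y_n+D,\qquad\bar Y_n\le2Y_n+2D.\tag{3}$$

*Proof.* At most $N$ epochs begin within the first $N$ calls. With probability at least $1-\delta$, Lemma 6 holds for all of them, where the last one is imagined to run to completion.

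Regret increments are nonnegative. Hence $R(n)$ is at most the total regret of the epochs with $2^i\le n$, and $\sum_{2^i\le n}2^{i/2}\le4\sqrt n$. The logarithm in Lemma 6 is at most $\ln(2SAHN^2/\delta)=O(\iota+\ln C_0)$. This gives the first inequality when $C_0$ is large enough.

For $x\in[0,1]$, we have $e^x\le1+(e-1)x$ and $e^{-x}\le1-(1-e^{-1})x$. Returns lie in $[0,H]$, so

$$\exp\Big(\frac{Y_n-(e-1)\bar Y_n}{H}\Big)\qquad\text{and}\qquad\exp\Big(\frac{(1-e^{-1})\bar Y_n-Y_n}{H}\Big)$$

are supermartingales. By Ville's inequality, each stays below $1/\delta$ with probability at least $1-\delta$. Since $H\iota\le D$, the other two inequalities follow. ∎

**Lemma 8.** *Let $Z_0,\dots,Z_n$ be i.i.d. in $[0,1]$, and let $\hat Z=(1+Z_1+\dots+Z_n)/(1+n)$. Then $\mathbb E[\mathbb E[Z_0]/\hat Z]\le1$.*

*Proof.* By independence, the left side equals

$$\mathbb E\frac{(n+1)Z_0}{1+Z_1+\dots+Z_n}\le\mathbb E\frac{(n+1)Z_0}{Z_0+Z_1+\dots+Z_n}\le1.$$

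Here $0/0=0$, and the last step uses symmetry. ∎

## B Proof of Theorem 1

### B.1 The scout

A trial makes $Jjt$ calls. Let $\mu^{(1)},\dots,\mu^{(Jjt)}$ be the policies of these calls.

**Lemma 9.** *Fix a step $d$ with $r_d^*>0$, and let $t\ge88jSA/r_d^*$. With probability at least $13/16$,*

$$\sum_{l=1}^{Jjt}V^{\mu^{(l)}}\ \ge\ \frac{r_d^*}{32jSA}\,A^{-(H-j)}.\tag{4}$$

*Proof.* All $Q_{i,h}$ and $U_{i,h}$ with $h\le j$ lie in $(0,1]$. Let $\mathcal U$ be the set of triples $(h,s,a)$ with $h\le j$ that the trial never visits. On $\mathcal U$, we have $Q_{i,h}=1$ for all $i$.

Condition on everything before block $(i,h)$. Then $\mu_i$ and $U_{i,h+1}$ are fixed. The count $n$ of a pair $(s,a)$ is binomial with parameters $t$ and $q=q_h^{\mu_i}(s,a)$. Given $n$, its next states are i.i.d. from $P_h(\cdot\mid s,a)$.

*Step 1: the estimates are small on average.* The binomial law satisfies $q\,\mathbb E[1/(1+n)]\le1/(t+1)$. Therefore, conditionally,

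$$\mathbb E\sum_{s,a}q_h^{\mu_i}(s,a)\,Q_{i,h}(s,a)\le\frac{SA}t+\sum_{s,a}q_h^{\mu_i}(s,a)\,P_hU_{i,h+1}(s,a).$$

The last sum equals $\sum_{s,a}q_{h+1}^{\mu_i}(s,a)Q_{i,h+1}(s,a)$ for $h<j$, and is zero for $h=j$. Iterating gives $\mathbb E\langle\rho,U_{i,1}\rangle\le jSA/t$. By Markov's inequality, with probability at least $15/16$,

$$\frac1J\sum_{i=1}^J\langle\rho,U_{i,1}\rangle\le\frac{16jSA}t.\tag{5}$$

*Step 2: their geometric means are optimistic.* Let $\bar Q_h$ and $\bar U_h$ be the pointwise geometric means of $Q_{i,h}$ and $U_{i,h}$ over $i\le J$.

Fix $(h,s,a)$. By Lemma 8 and the tower property, the product

$$\prod_{i=1}^J\frac{P_hU_{i,h+1}(s,a)}{Q_{i,h}(s,a)}$$

has expectation at most one. By Markov's inequality and a union bound, with probability at least $15/16$ all $jSA$ such products are at most $16jSA$. On this event, Hölder's inequality gives

$$\bar Q_h\ge(16jSA)^{-1/J}\prod_i(P_hU_{i,h+1})^{1/J}\ge(16jSA)^{-1/J}P_h\bar U_{h+1}.$$

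Next, the policy update telescopes:

$$\prod_{i=1}^J\frac{Q_{i,h}(s,a)}{U_{i,h}(s)}=A\,\mu_{J+1,h}(a\mid s)\le A .$$

Hence $\bar U_h(s)\ge A^{-1/J}\bar Q_h(s,a)$ for every $a$. By the choice of $J$, for every $a$,

$$\bar U_h(s)\ge e^{-1/j}\cdot\begin{cases}1,&(h,s,a)\in\mathcal U,\\ P_h\bar U_{h+1}(s,a),&\text{otherwise.}\end{cases}$$

Backward induction shows that $e\,\bar U_1(s)$ is at least the probability that $\pi^*$, started at $s$, meets $\mathcal U$. By the AM–GM inequality and (5),

$$\Pr\nolimits^{\pi^*}(\text{meet }\mathcal U)\le\frac{16e\,jSA}{t}\le\frac{r_d^*}2.\tag{6}$$

*Step 3: visited triples can be revisited.* Let $\eta=1/(16jSA)$. Fix a triple $(h,s,a)$ with $h\le j$, and put $p_l=q_h^{\mu^{(l)}}(s,a)$. This number is determined before call $l$. The probability that the triple is visited in some call $l$ with $p_1+\dots+p_l<\eta$ is at most

$$\mathbb E\sum_lp_l\,\mathbf 1\{p_1+\dots+p_l<\eta\}\le\eta .$$

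So, with probability at least $15/16$, every triple with $h\le j$ outside $\mathcal U$ satisfies

$$\sum_lq_h^{\mu^{(l)}}(s,a)\ge\eta\ge\eta\,q_h^{\pi^*}(s,a).\tag{7}$$

*Step 4: combining the bounds.* Apply (7) at $h=\min\{j,d\}$. At steps $h+1,\dots,d$, the scout acts uniformly. As in Lemma 5, each continuation of $\pi^*$ through step $d$ then keeps a fraction $A^{-(d-h)}$ of its probability.

Trajectories of $\pi^*$ that meet $\mathcal U$ contribute at most $r_d^*/2$ to $r_d^*$, by (6). The expected rewards at step $d$, summed over all calls, are therefore at least $\eta A^{-(d-h)}r_d^*/2$. Since $d-h\le H-j$, this proves (4). The three events hold together with probability at least $13/16$. ∎

### B.2 The good event and the length of Phase I

If $V^*\le\varepsilon$, the theorem is immediate. Assume $V^*>\varepsilon$.

Each routine sees only its own calls. We may therefore generate the base learner's run, the scout's infinite run and the infinite sequence of labels independently in advance. Let $\mathcal E$ be the event (3), which depends only on the base learner's run. Its complement contributes at most $3\delta H\le\varepsilon$ to the regret.

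On $\mathcal E$, for $n\le N$,

$$nV^*\ge4D\quad\Longrightarrow\quad\bar Y_n=nV^*-R(n)\ge nV^*/2.\tag{8}$$

Let $n_0$ be the first $n$ with $Y_n\ge9D$. For $n\le\min\{n_0,N\}$, we have $Y_n\le9D+H\le10D$, and hence $\bar Y_n\le22D$. Together with (8), this gives $nV^*\le44D$.

Since $NV^*\ge45D$, it follows that $n_0<N$. Also, $9D\le Y_{n_0}\le2n_0V^*+D$. Thus

$$4D\le n_0V^*\le44D.\tag{9}$$

Let $T$ be the episode in which label 1 occurs for the $\lfloor44D/V^*\rfloor$-th time. On $\mathcal E$, Phase I ends by episode $T$. The variable $T$ is a sum of independent geometric variables with mean 4. For $\alpha>1$, Minkowski's inequality also bounds its $\alpha$-th moment, so

$$\mathbb ET\le176D/V^*,\qquad\mathbb ET^\alpha\le C_\alpha(D/V^*)^\alpha.\tag{10}$$

### B.3 Phases II and III

On $\mathcal E$, (8) and (9) give $V^{\bar\sigma_n}\ge V^*/2$ for $n_0\le n\le N$. Every episode after Phase I therefore has $y_k\ge3/8$. By Lemma 4(i),

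$$V^*\ell(y_k)\le3^\alpha(V^*-v_k).$$

In Phase II, with $n$ completed base calls,

$$V^*-v_k=\tfrac14(V^*-V^{\sigma_{n+1}})+\tfrac34\,R(n)/n .$$

Given the base learner's run, each value of $n$ lasts four episodes in expectation. On $\mathcal E$, the conditional expectation of the total gap in Phase II is therefore at most

$$R(N)+3\sum_{n=1}^{N-1}\sqrt{DV^*/n}\le7\sqrt{DHN}.$$

Each episode in Phase III has gap at most $\sqrt{DH/N}$. Since $K\ge N$, the two phases together contribute at most $8K\sqrt{DH/N}\le2K\varepsilon$.

Lemma 4(iv) now gives

$$\mathsf{Reg}_\alpha(K)\le\varepsilon+2\cdot3^\alpha\varepsilon+\frac\Lambda K,\qquad\Lambda:=V^*\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{k\in\text{Phase I}}\ell(y_k)\Big].$$

It remains to prove that $\Lambda=\tilde O(B_\alpha)$.

### B.4 Phase I

By Lemma 5, every episode in Phase I has $y_k\ge A^{-H}/4$. With (10), this gives

$$\Lambda\le176D\,\ell(A^{-H}/4).\tag{11}$$

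**Case $\alpha\le1$.** Lemma 4(ii) bounds the last factor by $\min\{\ln(4A^H),1/(1-\alpha)\}$, so $\Lambda=\tilde O(B_\alpha)$.

**Case $\alpha>1$ and $H<\lceil\iota^2\rceil$.** Here $D=\tilde O(SA)$, so (11) and Lemma 4(iii) suffice.

**Case $\alpha>1$ and $j=\lceil\iota^2\rceil\le H$.** Since $\sum_{m\ge1}1/(2m^2)<1$, there is an $m\in\{1,\dots,H\}$ such that the step $d=H-m+1$ satisfies

$$r_d^*\ge\frac{V^*}{2m^2}.$$

Let $t^*$ be the least power of two that is at least $88jSA/r_d^*$. Call a trial *successful* if its block length is at least $t^*$ and (4) holds. Let $\nu$ be the number of scout calls up to the end of the first successful trial. Trials are independent, so Lemma 9 gives

$$\mathbb E\nu\le\sum_{i\ge0}(3/16)^i\,2^{i+1}Jjt^*\le4Jjt^*.$$

Let $\tau$ be the episode in which label 3 occurs for the $\nu$-th time. The labels are independent of $\nu$, so

$$\mathbb E\tau=4\,\mathbb E\nu\le CJj^2SA\,m^2/V^*.$$

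We split Phase I at $\tau$.

*Episodes $k\le\tau$.* Lemma 5 gives $y_k\ge A^{-d}/(8m^2)$. By Lemma 4(iii), these episodes contribute to $\Lambda$ at most

$$V^*\,\mathbb E\tau\,\frac{(8m^2A^d)^\gamma}\gamma\le C_\alpha Jj^2SA\cdot A^{\gamma H}\cdot m^{2+2\gamma}\,2^{-\gamma(m-1)}.$$

The factor $m^{2+2\gamma}2^{-\gamma(m-1)}$ is at most $C_\alpha$, and $Jj^2=O(\iota^7)$. So this contribution is $\tilde O(B_\alpha)$.

*Episodes $k>\tau$.* Label 4 gives weight at least $1/(4k)$ to each call of the successful trial. By (4),

$$y_k\ge\frac{A^{-(H-j)}}{256\,k\,jSA\,m^2}.$$

On $\mathcal E$, these episodes satisfy $k\le T$. They therefore contribute to $\Lambda$ at most

$$\frac{V^*}\gamma\,\mathbb E[T^{1+\gamma}]\,(256jSAm^2)^\gamma A^{\gamma(H-j)}.$$

Each of $V^*$, $D/V^*$, $j$, $S$, $A$ and $m$ is at most $e^{C\iota}$, where we use $V^*>\varepsilon$. By (10), the contribution is at most

$$C_\alpha\,e^{C\alpha\iota}\,2^{-\gamma\iota^2}A^{\gamma H}.$$

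The function $\iota\mapsto e^{C\alpha\iota}2^{-\gamma\iota^2}$ is bounded by a constant depending only on $\alpha$. So this contribution is at most $C_\alpha A^{\gamma H}$, which completes the proof. ∎

## C Proof of Theorem 2

In parts (a)–(c), there are $S_0=S-2\ge8$ *live* states and two absorbing states, called *goal* and *dead*. The initial state is uniform over the live states. Unspecified rewards are zero.

### C.1 Proof of part (a)

Since $W_\alpha\le W_0$, it suffices to consider $\alpha=0$.

Let $h_0=\lfloor H/2\rfloor$. In a live state, action 1 keeps the state unchanged at steps $h<h_0$. Every other step–action pair with $h\le h_0$ is an *exit*. Each live state thus has

$$M=h_0(A-1)+1\ge\max\{2,HA/6\}$$

exits. An exit leads to the goal with probability $1/2$, and otherwise to the dead state. The goal pays 1 at each step after $h_0$.

Independently for each live state, we choose one exit uniformly at random and raise its probability to $1/2+\Delta$, where $\Delta=\frac18\min\{1,\sqrt{S_0M/K}\}$.

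Fix a live state $s$ and the special exits of all other states. Let $\mathbb P_i$ be the law of the run when exit $i$ of $s$ is special, and $\mathbb P_0$ its law when none is. Let $N_i$ count the uses of exit $i$ at $s$. Then

$$\mathrm{KL}(\mathbb P_0\Vert\mathbb P_i)\le4\Delta^2\,\mathbb E_0N_i,\qquad\sum_i\mathbb E_0N_i=K/S_0 .$$

Let $\phi_k(i)$ be the probability that $\pi_k$ takes exit $i$ when started at $s$. These probabilities sum to one. Pinsker's and Jensen's inequalities give

$$\frac1M\sum_i\mathbb E_i\phi_k(i)\le\frac1M+\sqrt{\frac{2\Delta^2K}{S_0M}}\le\frac34 .$$

Averaged over instances, every episode therefore has gap at least $(H/2)\Delta/4$. This proves (a). ∎

### C.2 The stochastic lock

Fix a depth $d\le H$. A *cell* is a pair $(h,s)$ with $h\le d$ and $s$ live. Each cell has a *key*, drawn independently and uniformly from the actions.

- Any action other than the key leads to the dead state.
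- For $h<d$, the key leads to a uniformly random live state.
- For $h=d$, the key pays 1 and leads to the goal, which pays 1 at every later step.

Thus $V^*=H-d+1$, and $y_k$ is the probability that $\pi_k$ passes all $d$ steps.

**Lemma 10.** *For every learner, every $k\ge0$ and every $\theta\ge1/A$,*

$$\mathbb E\,y_{k+1}\le\theta^d\exp\Big(\frac{10k}{\theta S_0A}\Big),$$

*where the expectation is over the keys and the run.*

*Proof.* Consider the history after $k$ episodes. Let $w(h,s)$ be the number of distinct wrong actions tried at a cell. Call a cell *lucky* if it was first passed at a time when $w(h,s)<A/2$.

Given the history, the keys are independent. The key of a passed cell is known. Any other key is uniform over the $A-w(h,s)$ untried actions. The largest posterior probability $b(h,s)$ of any action therefore satisfies

$$b(h,s)\le\frac{1+2w(h,s)}A+\mathbf 1\{(h,s)\text{ is lucky}\}.\tag{12}$$

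For an unpassed cell, (12) follows from $(1+w)(A-w)\ge A$ for $0\le w\le A-1$. For a passed cell that is not lucky, it follows from $w\ge A/2$.

Let $w_h=\sum_sw(h,s)$, and let $G_h$ be the number of lucky cells at step $h$. Put $z=1+1/(\theta S_0)$. In episode $k+1$, given survival to step $h$, the current state is uniform and the posterior of the keys at step $h$ is unchanged. The conditional probability of passing step $h$ is thus at most

$$\frac1{S_0}\sum_sb(h,s)\le\theta\Big(1+\frac{2w_h}{\theta S_0A}+\frac{G_h}{\theta S_0}\Big)\le\theta\exp\Big(\frac{2w_h}{\theta S_0A}\Big)z^{G_h}.$$

Each episode contains at most one wrong action at a cell, so $\sum_hw_h\le k$. With $G=\sum_hG_h$, multiplying over $h$ gives

$$\mathbb E\,y_{k+1}\le\theta^d\exp\Big(\frac{2k}{\theta S_0A}\Big)\,\mathbb Ez^G.\tag{13}$$

It remains to bound $\mathbb Ez^G$. At an unpassed cell with $w<A/2$, more than $A/2$ candidates remain, and hence at least two. An attempt there succeeds with conditional probability at most $p=\min\{1/2,2/A\}$, and a failure leads to the dead state.

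Given the past, the number $X$ of cells that become lucky in one episode therefore satisfies $\Pr(X\ge i)\le p^i$. Moreover,

$$pz\le\frac12+\frac2{\theta S_0A}\le\frac12+\frac2{S_0}\le\frac34 .$$

Conditionally on the past,

$$\mathbb Ez^X\le1+\sum_{i\ge1}p^i(z^i-z^{i-1})=1+\frac{p(z-1)}{1-pz}\le1+\frac8{\theta S_0A}.$$

Iterating over the $k$ episodes gives $\mathbb Ez^G\le\exp(8k/(\theta S_0A))$. Substituting this into (13) proves the lemma. ∎

### C.3 Proof of parts (b) and (c)

Suppose that $\mathbb Ey_k\le y$ for all $k\le\lceil T_0\rceil$, for some $T_0>0$. Convexity of $\ell$ gives

$$\mathbb E_{\rm keys}\,\frac1K\sum_{k=1}^K\ell\big(\mathbb E[y_k\mid\text{keys}]\big)\ge\min\Big\{1,\frac{T_0}K\Big\}\,\ell(y).$$

By Lemma 4(iv), some choice of keys then satisfies

$$\overline{\mathsf{Reg}}_\alpha(K)\ge(H-d+1)\min\Big\{\frac12,\ 2^{-\alpha}\min\Big\{1,\frac{T_0}K\Big\}\ell(y)\Big\}.\tag{14}$$

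**Part (b).** Take $d=\lceil H/2\rceil$ and $\theta=1/2$. Lemma 10 allows

$$T_0=dS_0A/60,\qquad y=2^{-d/2}\le e^{-H/6}.$$

By Lemma 4(ii), $\ell(y)\ge c\min\{H,1/(1-\alpha)\}\ge c$. Since $H-d+1\ge H/2$, (14) proves (b).

**Part (c).** Take $\theta=1/A$. Lemma 10 allows

$$T_0=S_0/15,\qquad y=2A^{-d}\le1/2.$$

By Lemma 4(iii), $\ell(y)\ge c_\alpha A^{\gamma d}$. Then (14) proves (c). ∎

### C.4 Proof of part (d)

Draw a secret action sequence $\mathbf a$ uniformly from the $A^H$ possibilities. The MDP is deterministic.

At steps $h\le g+1$, the state encodes the $h-1$ actions played so far. This needs at most $A^g\le S$ states at each step. At later steps, the state records only whether all actions so far agree with $\mathbf a$. The only reward is 1 at step $H$, paid if all $H$ actions agree with $\mathbf a$. Thus $V^*=1$.

When the secret is being followed, the observations before each action depend only on the earlier actions. Hence the values of any fixed policy, summed over all secrets, equal one:

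$$\sum_{\mathbf a}V^\pi_{\mathbf a}=1.\tag{15}$$

Let $M=A^{g+1}$ and $T_0=\min\{K,\lceil M/8\rceil\}$. Consider a reference MDP with the same tree and no rewards, in which every action at step $g+1$ leads to the disagreement state. Let $\pi'_1,\pi'_2,\dots$ be the learner's policies in this MDP. This run is independent of $\mathbf a$.

We couple the true run with the reference run until the first $g+1$ actions of some episode match those of $\mathbf a$. The probability that this happens within $T_0-1$ episodes is at most $(T_0-1)/M\le1/8$.

By (15) and Markov's inequality, with probability at least $1/2$,

$$\frac1{T_0}\sum_{k\le T_0}V_{\mathbf a}^{\pi'_k}\le2A^{-H}.$$

So, with probability at least $3/8$, the same bound holds for the policies of the true run. On this event, convexity and Lemma 4(iii) give

$$\frac1K\sum_{k=1}^K\ell(y_k)\ge\frac{T_0}K\,\ell(2A^{-H})\ge c_\alpha\frac{T_0}K A^{\gamma H}.$$

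We apply Lemma 4(iv), take expectations, and choose a secret whose regret is at least the average. This proves (d). ∎

## D Proof of Theorem 3

For the upper bound in (2), apply Theorem 1 with accuracy $\varepsilon/(2\cdot3^{\alpha+1})$. Then take $K\ge N$ large enough that the second term is at most $\varepsilon/2$. The bound holds for both forms of regret because $\overline{\mathsf{Reg}}_\alpha\le\mathsf{Reg}_\alpha$.

For the lower bound, Theorem 2(a) gives the first term. The second term follows from part (b) when $\alpha\le1$, and from part (d) when $\alpha>1$ and $S=A^g$. For general $S$ and either form of regret, part (c) with $d=H$ gives the second term divided by $A$.

Finally, let $\alpha\le1$ and fix $K$. Set

$$\varepsilon=\sqrt{45C_0H^3SA/K}\ \ln^{c_2}(4SAHK).$$

If $\varepsilon>H$, the trivial regret bound $H$ suffices. Otherwise $\iota\le\ln(4SAHK)$, so $N\le K$ and Theorem 1 applies. Parts (a) and (b) of Theorem 2 give the matching lower bound. ∎
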